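\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\Et}{\widetilde{\mathcal E}}
\newcommand{\CC}{\mathcal C}
\newcommand{\D}{\mathrm d}
\newcommand{\ca}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Finite differences of minimizers on Poisson point clouds]{The largest finite differences of minimizers on Poisson point clouds}
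\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constants, the largest finite difference and the Lipschitz constant (on the infinite cluster) of bounded local minimizers of the non-local $p$-Dirichlet energy on a Poisson point cloud. We assume that $d\ge3$, that $1<p<d$, that the average degree exceeds a large constant, and that the minimizers have a non-constant limit. Both quantities stay bounded in the interior exactly when the degree is at least of logarithmic order. Below that regime they diverge, at explicit rates which separate at a second critical scale.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the size of the finite differences of minimizers on a random point cloud. Let $\eta_\e$ be a Poisson point process in $\R^d$ with intensity $\gamma\e^{-d}$, let $s_\e\to0$, and consider
\begin{equation}\label{eq:energy}
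\mathcal F_\e(u;A):=\frac{\e^{2d}}{s_\e^{d}}\sum_{x\in\eta_\e\cap A}\ \sum_{y\in\eta_\e,\ |y-x|\le s_\e}\left(\frac{|u(y)-u(x)|}{s_\e}\right)^p .
\end{equation}
Caroccia \cite{C} studies the compactness of sequences with bounded energy in the regime $0<\beta<+\infty$, where
\[
\beta:=\liminf_{\e\to0}\frac{s_\e}{\e(\log\e^{-d})^{1/d}} .
\]
There the assumption $\beta>0$ serves to control the \emph{bad boxes}, that is, the cubes of side comparable to $s_\e$ holding too few or too many points. Continuum limits also exist at shorter ranges \cite{BC,AV}. It is then natural to ask what the bad boxes really do to a minimizer. How large can they make a single term of \eqref{eq:energy}, and is there a property of minimizers that holds if and only if $\beta>0$?

Theorem \ref{thm:main} answers both questions for $d\ge3$ and $1<p<d$. Write $N=\log\e^{-d}$ and let $\lambda$, a fixed multiple of $(s_\e/\e)^d$, measure the average degree. We only require $\lambda$ to exceed a large constant. For bounded local minimizers with a non-constant limit, the largest interior difference quotient in \eqref{eq:energy} has order
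\begin{equation}\label{eq:Theta}
\Theta:=1+\min\left\{\frac N\lambda,\ \Big(\frac N\varpi\Big)^{\frac2{p+1}}\right\},\qquad
\varpi:=\begin{cases}1&\text{if }d=3,\\ \log\big(e+N^{p-1}\lambda^{-p-1}\big)&\text{if }d\ge4,\end{cases}
\end{equation}
and the Lipschitz constant on the infinite cluster has order
\begin{equation}\label{eq:Lambda}
\Lambda:=1+N/\lambda .
\end{equation}
So each of them is bounded if and only if $\beta>0$. The two rates agree down to the scale $s_\e\approx\e N^{\frac{p-1}{d(p+1)}}$. Below it the finite differences saturate, at a power of $N$ that depends neither on the degree nor on the dimension. For $p=2$ and bounded degree their order is $N^{2/3}$ if $d=3$, and $(N/\log N)^{2/3}$ if $d\ge4$.

The closest results we know of concern $p=2$. Calder, Garc\'ia Trillos and Lewicka \cite{CGL} prove Lipschitz estimates on clouds of $n$ points with range at least $(\log n/n)^{1/(d+4)}$, so with polynomially large degree. For a fixed supercritical degree, Armstrong and Venkatraman \cite{AV} prove a Lipschitz estimate above a random scale; see \cite{AD,Da} for lattice percolation. That scale has a stretched exponential tail with a small unspecified exponent, which leads to upper bounds by an unspecified power of $N$. In the physics of resistor networks, the largest current is expected to be a power of the logarithm of the volume, produced by the worst defect in the sample \cite{DBL,LD,R}. Our lower bounds follow this principle. We do not treat $d=2$, $p\ge d$, or degrees close to the percolation threshold.

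Formula \eqref{eq:Theta} has the following heuristic explanation. A bad box has probability about $e^{-\lambda}$, so the sample contains defects made of about $\Lambda$ bad boxes. Spend them on an insulated wire, $\ell$ boxes long and attached to the rest of the cloud by a few edges. These edges carry a difference of order $\ell$ if the wire conducts better than they do. Measured in rows of typical boxes, the cross-section then needs conductance $g\approx1+\ell^{p-1}/\lambda^2$. One can obtain it from a thick wire, whose sheath costs $g^{(d-2)/(d-1)}$ per unit length. One can also overcrowd a thin wire by the factor $\sqrt g$, at cost $\sqrt g\log(eg)$ per unit length. The first is cheaper if $d=3$ and the second if $d\ge4$, and equating the total cost to $\Lambda$ gives $\ell\approx\Theta$. Hence both kinds of bad boxes in \cite{C} matter. The second mechanism has no counterpart on a lattice with bounded conductances.

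Most of the work consists in showing that no other defect does better. After stating the result in Section \ref{sec:prelim}, we split the bad boxes in Section \ref{sec:geo} into small holes and an exceptional set of controlled cost. Section \ref{sec:level} bounds the flux through a typical level set in terms of that cost (Lemma \ref{lem:flux}); this is the source of the exponent. The bound can be used only if the minimizer is already controlled, in measure, at the scale $\Theta$, which may be much shorter than the defects. We prove this in Section \ref{sec:approx} and conclude in Section \ref{sec:proof}. Along the way we adapt De Giorgi's iteration, the isoperimetric arguments for percolation clusters of \cite{Ba,MR}, the Lipschitz truncation of \cite{AF}, and the iteration over scales of \cite{AL,AS}.

\section{Preliminaries and main result}\label{sec:prelim}

\subsection{General notation}
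We write $Q$ for the closed unit cube centered at $0$, $B_r(x)$ for Euclidean balls, and $B_r=B_r(0)$. The symbol $|\cdot|$ denotes Lebesgue measure or cardinality. Constants $c,C>0$ depend only on $d$ and $p$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Poisson point process}
We identify a process with its support. We use the following consequence of \cite[Proposition 3.1]{W}. Suppose that $F$ depends on a Poisson process only in a region containing $n$ points on average, and that adding a point changes $F$ by at most $a$. Then
\begin{equation}\label{eq:wu}
\mathbb P(|F-\mathbb EF|>t)\le2\exp\big(-t^2/(4a^2n)\big)\qquad\text{for }0<t\le an .
\end{equation}

\subsection{Minimizers of the $p$-Dirichlet energy}
Two points of $\eta_\e$ form an \emph{edge}, written $x\sim y$, if $|x-y|\le s_\e$. Components of sets of points refer to this graph. The components of $\eta_\e$ are called \emph{clusters}, and $\CC_\e$ is the union of the infinite ones. Put $\Psi(t)=|t|^{p-2}t$. We call $u:\eta_\e\to\R$ a \emph{local minimizer} in $A$ if
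\begin{equation}\label{eq:EL}
\sum_{y\sim x}\Psi(u(y)-u(x))=0\qquad\text{for all }x\in\eta_\e\cap A .
\end{equation}
By convexity, this says that changing $u$ in $A$ cannot lower the energy of the edges touching $A$. For bounded $A$, the equation gives the \emph{maximum principle}: if the cluster of $x$ leaves $A$, then so does the component of $\{u\ge u(x)\}$ containing $x$. Also, $u$ is constant on each cluster contained in $A$.

In the continuum we need the interior estimate for $p$-harmonic functions \cite{DB}: for some $\alpha_0(d,p)>0$,
\begin{equation}\label{eq:C1a}
\operatorname{div}(|\nabla\bar u|^{p-2}\nabla\bar u)=0\text{ in }B_1\quad\Longrightarrow\quad\|\bar u\|_{C^{1,\alpha_0}(B_{9/10})}\le C\|\bar u\|_{L^\infty(B_1)} .
\end{equation}

\subsection{Main result}
The two quantities we study are
\[
\Diff_\e(u):=\max_{\substack{x,y\in\eta_\e\cap Q\\ x\sim y}}\frac{|u(x)-u(y)|}{s_\e},\qquad
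\Lip_\e(u):=\max_{x,y\in\CC_\e\cap Q}\frac{|u(x)-u(y)|}{|x-y|+s_\e}.
\]
The second is the approximate Lipschitz seminorm of \cite{CGL}, restricted to $\CC_\e$. Set
\[
N_\e:=\log\e^{-d},\qquad\lambda_\e:=\gamma\Big(\frac{s_\e}{2\sqrt d\,\e}\Big)^d,
\]
and define $\Theta_\e$ and $\Lambda_\e$ by \eqref{eq:Theta} and \eqref{eq:Lambda}.

\begin{definition}[Convergence]
A sequence $u_n:\eta_{\e_n}\to\R$ \emph{converges} to $u_\infty\in C(A)$ if $\max_{\CC_{\e_n}\cap A'}|u_n-u_\infty|\to0$ for every compact set $A'\subset A$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $1<p<d$. There are $\lambda_0,c,C>0$, depending only on $d$ and $p$, with the following property. Let $A\supset Q$ be bounded and open, and suppose that $\sum_n\e_n<+\infty$, $s_{\e_n}\to0$ and $\lambda_{\e_n}\ge\lambda_0$. Then, almost surely, every uniformly bounded sequence $u_n:\eta_{\e_n}\to\R$ of local minimizers in $A$ has a subsequence converging to a $p$-harmonic function $u_\infty$. Along every such subsequence,
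\begin{align}
c\|\nabla u_\infty\|_{L^\infty(Q)}&\le\liminf\frac{\Diff_{\e_n}(u_n)}{\Theta_{\e_n}}\le\limsup\frac{\Diff_{\e_n}(u_n)}{\Theta_{\e_n}}\le C\|\nabla u_\infty\|_{L^\infty(Q)},\label{eq:main1}\\
c\|\nabla u_\infty\|_{L^\infty(Q)}&\le\liminf\frac{\Lip_{\e_n}(u_n)}{\Lambda_{\e_n}}\le\limsup\frac{\Lip_{\e_n}(u_n)}{\Lambda_{\e_n}}\le C\|\nabla u_\infty\|_{L^\infty(Q)}.\label{eq:main2}
\end{align}
\end{theorem}

\begin{remark}
For $m\ge1$ put
\[
\Xi(m):=m^2\quad\text{if }d=3,\qquad\Xi(m):=m^2/\log^2(e+m)\quad\text{if }d\ge4 .
\]
If $\lambda^{p+1}\ge N^{p-1}$, then $\Theta\asymp\Lambda$. Otherwise $(\Lambda/\Theta)^{p+1}\asymp\varpi^2N^{p-1}\lambda^{-p-1}$ and $\Theta^{p-1}\ge c\lambda^2$. In both cases
\begin{equation}\label{eq:algebra}
\Xi(\Lambda/\Theta)\asymp1+\frac{\Theta^{p-1}}{\lambda^2},\qquad c\Big(\frac\Lambda{\log(e+\Lambda)}\Big)^{\frac2{p+1}}\le\Theta\le\Lambda .
\end{equation}
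\end{remark}

\section{Stochastic geometry of the point cloud}\label{sec:geo}

From now on we dilate space by the factor $2\sqrt d/s_\e$ and drop the index $\e$. Thus $\eta$ has intensity $\lambda\ge\lambda_0$, and $x\sim y$ means $|x-y|\le2\sqrt d$. We write
\[
\D f:=f(y)-f(x),\qquad\E(f;B):=\lambda^{-2}\sum_{x\in\eta\cap B}\sum_{y\sim x}|\D f|^p,\qquad\E(f):=\E(f;\R^d).
\]

A \emph{box} is a unit cube centered at some $z\in\Z^d$, and we identify it with $z$. Distances between boxes are taken in the maximum norm, and boxes at distance one are \emph{adjacent}. Points in equal or adjacent boxes always form an edge. The endpoints of any edge lie in boxes at distance at most $D:=\lceil2\sqrt d\rceil+1$. An \emph{animal} is a finite connected set of boxes. A set of boxes is \emph{linked} if it is connected by steps of length at most $3D$.

If a finite set of boxes and its complement are both connected, then the boxes on either side of the interface form an animal. This follows from the unicoherence of $\R^d$, applied to the two unions of closed boxes. For an animal $Y$, let $\widehat Y$ be its union with the bounded components of its complement. The boxes outside $\widehat Y$ that are adjacent to it then form an animal $\partial^+Y$.

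Let $\lambda n_z$ be the number of points in $z$. The box is \emph{good} if $\frac12\le n_z\le2$, and \emph{bad} otherwise. We set $\cost(z)=0$ for good boxes and $\cost(z)=1+n_z\log_+n_z$ for bad ones, and add costs over sets. By the Poisson tail bounds, $\mathbb Ee^{c\lambda\cost(z)}\le2$.

Fix a scale $r\ge2$ and a center, here the origin. The \emph{window} consists of the boxes centered in $B_{r^{d+1}}$. Boxes outside it are counted as good, and the lemmas below are applied only to points well inside it. Put
\[
k_0:=\lceil C_0\lambda^{-1}\log r\rceil .
\]
Here and below, $a_0$ is a small and $C_0$ a large dimensional constant, chosen in this order.

\begin{definition}
A set $\Sigma$ of bad boxes is \emph{exceptional at scale $r$} if $\cost(\Gamma\setminus\Sigma)\le a_0|\Gamma|$ for every animal $\Gamma$ with $|\Gamma|\ge k_0$.
\end{definition}

\begin{lemma}\label{lem:exc}
Let $L\ge0$. With probability at least $1-r^{-1}e^{-c\lambda L}$ there is an exceptional set of cost at most $L$.
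\end{lemma}

\begin{proof}
Consider the sets $Z$ of $n$ boxes whose components meet the window and have at least $k_0$ boxes each. There are at most $C^nr^{Cn/k_0}\le C^ne^{C\lambda n/C_0}$ of them. The probability that one of them, for some $n$, has $\cost(Z)>\frac12(a_0|Z|+L)$ is at most
\[
\sum_{n\ge k_0}(2C)^ne^{C\lambda n/C_0}e^{-c\lambda(a_0n+L)}\le r^{-1}e^{-c\lambda L},
\]
if $C_0$ and $\lambda_0$ are large. Suppose this does not happen. Start from $Z=\emptyset$ and, as long as possible, add an animal $\Gamma$ with $|\Gamma|\ge k_0$ and $\cost(\Gamma\setminus Z)>a_0|\Gamma|$. The final set has $\cost(Z)\ge a_0|Z|$, hence $\cost(Z)\le L$. Its bad boxes form an exceptional set.
\end{proof}

Until the end of Section \ref{sec:level} we fix an exceptional set $\Sigma$ of cost at most $L$. Note that $|\Sigma|\le L$, and that $n_z\le3k_0$ outside $\Sigma$. Remove from $\Z^d$ the bad boxes \emph{not} in $\Sigma$, and let $G$ be the unbounded component of what remains. The components of $\Z^d\setminus G$ are the \emph{holes}. The boxes of a hole $H$ that are adjacent to $G$ form an animal $\partial H$ of bad boxes outside $\Sigma$.

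\begin{lemma}\label{lem:holes}
Let $Y$ be a linked union of a finite set of boxes $F$ and of distinct holes $H_i$. Then $\sum_i|\partial H_i|\le(|F|+k_0)/20$. The diameter of $Y$, and the cardinality of its projections on the coordinate hyperplanes, are at most $C(|F|+k_0)$.
\end{lemma}

\begin{proof}
The set $Y'=(F\setminus\bigcup H_i)\cup\bigcup\partial H_i$ is linked, and has the same convex hull and projections as $Y$. It lies in an animal with between $k_0$ and $C|Y'|+k_0$ boxes. Therefore $\sum|\partial H_i|\le a_0(C|F|+C\sum|\partial H_i|+k_0)$, and we take $a_0$ small.
\end{proof}

Taking for $F$ a lattice segment, we see that $G$ fills at least $7/8$ of every ball of radius at least $Ck_0$. Taking $F=\emptyset$, we see that a connected set of points whose boxes all lie within distance $D$ of holes has diameter at most $Ck_0$. We let $\eta^G$ be the union of the clusters that meet a box of $G$; it contains $\CC$.

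We use two measures on $\eta$. The \emph{volume} $v$ gives mass $\lambda^{-1}$ to each point in a box of $G\setminus\Sigma$. The \emph{defect measure} $\nu$ gives mass $\lambda^{-1}\log(e+n_z)$ to each point in a box $z\in G$ that belongs or is adjacent to $\Sigma$. Thus $\nu(\eta)\le CL$.

For $2\le K\le\infty$, a \emph{$K$-edge} is an edge whose endpoints both lie in boxes $z\in G$ with $n_z\le K$. For finite $K$, summing the squares of the numbers of points of $S$ in these boxes gives
\begin{equation}\label{eq:mu}
\lambda^{-2}\,|\{K\text{-edges with both endpoints in }S\}|\le C\mu(S),\qquad\mu:=v+\frac K{\log K}\,\nu .
\end{equation}

\begin{lemma}[Flattening]\label{lem:flat}
Let $\tau:=k_0+L/(K\log K)$. For each Lipschitz function $\phi$ on $\R^d$ there is a function $\phi'$ such that $\phi'(x)\in\phi(B_{C\tau}(x))$ for all $x$, $|\D\phi'|\le C\|\nabla\phi\|_\infty$ on $K$-edges, and $\D\phi'=0$ on all other edges.
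\end{lemma}

\begin{proof}
Call a box free if it is within distance $D$ of a hole or of a box of $\Sigma$ with $n_z>K$. There are at most $L/(K\log K)$ such boxes of $\Sigma$. Let $\delta(z,z')$ be the least number of steps not joining two free boxes, over all paths of adjacent boxes from $z$ to $z'$. Apply Lemma \ref{lem:holes} to the non-free boxes of an optimal path, together with the holes and the crowded boxes of $\Sigma$ within distance $D$ of it. This gives $|z-z'|\le C_1(\delta(z,z')+\tau)$.

For $1$-Lipschitz $\phi$, define $\phi'$ on the box $z$ as $\max_{z'}[\phi(z')-2C_1\delta(z,z')]$. This is at least $\phi(z)$, and the maximum is attained within distance $C\tau$ of $z$. Finally, $\delta\le D$ across any edge, and $\delta=0$ across an edge that is not a $K$-edge.
\end{proof}

Let $P(f;B)$ be $\lambda^{-2}\sum|\D f|$, the sum being over the pairs $x\in B$, $y$ lying in equal or adjacent boxes of $G\setminus\Sigma$. Put $P(f)=P(f;\R^d)$. For a set of points $S$, let $Z(S)$ consist of the boxes of $G\setminus\Sigma$ more than half of whose points are in $S$. Let $\Delta(S)$ consist of the boxes that belong to an adjacent pair $z\in Z(S)$, $z'\in G\setminus Z(S)$. By counting edges we get
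\begin{equation}\label{eq:Delta}
v(S)\le2|Z(S)|+CP(\ca_S),\qquad|\Delta(S)|\le C\big(P(\ca_S)+\nu(S)\big).
\end{equation}

\begin{lemma}[Isoperimetric inequality]\label{lem:iso}
For finite $S$ we have $v(S)\le C\big(P(\ca_S)+\nu(S)\big)^{\frac d{d-1}}+Ck_0^{2d}$.
\end{lemma}

\begin{proof}
Let $Z_i$ be a component of $Z(S)$. The animal $\partial^+Z_i$ consists of boxes of holes and of a set $\Delta_i\subset\Delta(S)$. The latter is nonempty, because $G$ is connected and unbounded. The projections of $Z_i$ lie in those of $\partial^+Z_i$. Lemma \ref{lem:holes} and the Loomis--Whitney inequality give
\[
|Z_i|\le C(|\Delta_i|+k_0)^{\frac d{d-1}}\le C|\Delta_i|^{\frac d{d-1}}+Ck_0^2|\Delta_i| .
\]
Since $\sum|\Delta_i|\le C|\Delta(S)|$, the claim follows from Young's inequality and \eqref{eq:Delta}.
\end{proof}

A ball $B$ of radius $\rho\ge C$ is \emph{clean} if the concentric ball $3dB$ meets no box of $\Sigma$, and either $\rho\ge Ck_0^{2d}$ or $3dB$ meets no hole.

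\begin{lemma}[Poincar\'e inequality]\label{lem:poin}
Let $B$ be a clean ball of radius $\rho$. If $B\cap\{f\ge t_1\}$ and $B\cap\{f\le t_0\}$ both have volume $v$ at least $\theta\rho^d$, then $t_1-t_0\le C\theta^{-1}\rho^{1-d}P(f;2dB)$.
\end{lemma}

\begin{proof}
By the coarea formula it suffices to show that $P:=P(\ca_S;2dB)\ge c\theta\rho^{d-1}$, for $S=\{f>t\}$ and $t_0<t<t_1$. Color $Z(S)$ black and all other boxes white. Let $\Delta$ be the part of $\Delta(S)$ in $dB$, so that $|\Delta|\le CP$. Call a component $Y$ of the union of $\Delta$ and the holes \emph{small} if it has at most $k_0$ boxes of $\Delta$, and \emph{large} otherwise. By Lemma \ref{lem:holes}, small components have diameter at most $Ck_0$, and at most $CP$ coordinate lines meet large ones.

Work in the smallest cube of boxes containing $B$. For small $Y$ with $\widehat Y$ meeting this cube, the animal $\partial^+Y$ lies in $G\setminus\Delta$, so it has a single color. Give this color to $\widehat Y$, for each maximal such set. If $Y$ misses $\Delta$, then $\widehat Y$ is a hole. Hence at most $Ck_0^dP$ boxes of $G$ change color, and each color still occupies at least $\frac12\theta\rho^d-Ck_0^dP$ boxes of the cube. The new coloring is constant on every coordinate line of the cube that avoids the large components. By the Efron--Stein inequality for the uniform measure on the cube, the rarer color occupies at most $C\rho P$ boxes. Since $k_0^d\le\rho$, the claim follows. If $3dB$ meets no hole, the same argument works without recoloring.
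\end{proof}

Let $\med(f;B)$ be the lower median of $f$ over the points of $B$ in good boxes, or $0$ if there are none. Suppose that $B$ is clean with radius $\rho$, and that $B',B''\subset B$ are balls of radius at least $\rho/4$. In $B'$ and in $B''$, at least $3/5$ of the points in good boxes lie in $G$. Lemma \ref{lem:poin} and H\"older's inequality then give
\begin{equation}\label{eq:med}
|\med(f;B')-\med(f;B'')|\le C\rho^{1-d}P(f;2dB)\le C\rho^{1-d/p}\,\E(f;2dB)^{1/p}.
\end{equation}

\section{Level sets of minimizers}\label{sec:level}

Let $\phi$ be $1$-Lipschitz. Let $S$ be a finite set which is a union of components of $\{u>\phi\}$, and suppose that \eqref{eq:EL} holds on $S$. Given $K$, we add a constant to the flattening of $\phi$ to get $\psi$ with $\phi\le\psi\le\phi+C\tau$, and we put
\[
w:=(u-\psi)_+\ca_S .
\]
For a Borel set $I\subset(0,\infty)$ we write $v(I)=v(\{w\in I\})$, and likewise for $\nu$ and $\mu$. We also define
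\[
T_I(t):=|I\cap(0,t)|,\qquad\Phi(I):=\lambda^{-2}\sum_{x\sim y}|\D w|^{p-1}|\D T_I(w)| .
\]
Thus $\Phi$ is a measure, whose density is the flux through the levels of $w$, and $\E(T_I(w))\le\Phi(I)$. For an interval $I$, we denote by $I^h$ its open $h$-neighborhood.

\begin{lemma}
Let $I$ be an interval and $h\ge C$. Provided the enlarged intervals lie in $(0,\infty)$,
\begin{align}
\Phi(I)&\le C\mu(I^C),\label{eq:cacc}\\
v(I)&\le C\big(h^{-1}\mu(I^{2h})+\nu(I^{2h})\big)^{\frac d{d-1}}+Ck_0^{2d}.\label{eq:slab}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:EL}, $\sum\Psi(\D u)\,\D T_I(w)=0$. Consider an edge with $\D T_I(w)\ne0$. On it, $\D(u-\psi)$ has the sign of $\D w$ and at least its size. If $|\D(u-\psi)|\ge2|\D\psi|$, the edge contributes at least $c|\D w|^{p-1}|\D T_I(w)|$. Otherwise it is a $K$-edge with $|\D u|+|\D w|\le C$, and $w\in I^C$ at both endpoints. So \eqref{eq:cacc} follows from \eqref{eq:mu}.

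An edge with $0<|\D T_{I^h}(w)|<1$ has an endpoint where $w\in I^h$. Therefore
\[
\int_0^hP(\ca_{\{w\in I^t\}})\,dt\le P(T_{I^h}(w))\le\Phi(I^h)+Cv(I^h)\le C\mu(I^{2h}).
\]
Lemma \ref{lem:iso}, applied for a suitable $t$, gives \eqref{eq:slab}.
\end{proof}

\begin{lemma}\label{lem:DG}
Put $E:=L^{d/(d-1)}+KL+k_0^{2d}$. There is $t_0\le C(1+v(S)^{1/d})$ such that $f:=(w-t_0)_+$ satisfies the following, for every $h\ge C$:
\begin{itemize}
\item[a)] $v(\{f>0\})+\E(f)\le CE$;
\item[b)] the components of $\{f>h\}$ of diameter at least $Ck_0$ meet at most $Ck_0^dE$ boxes in total;
\item[c)] each component of $\{f>h\}$ has diameter at most $C(L+k_0+E/h)$.
\end{itemize}
If $S$ has distance at least $C$ from $\Sigma$, one may take $K=\infty$ and delete all terms containing $L$.
\end{lemma}

\begin{proof}
Let $V(t)=v(\{w>t\})$. By \eqref{eq:slab}, for $\sigma\ge C$,
\[
V(t+2\sigma)\le C\big(\sigma^{-1}(V(t)+KL)+L\big)^{\frac d{d-1}}+Ck_0^{2d}.
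\]
If $V(t)\ge C_1E$ and $\sigma=C_1V(t)^{1/d}$, with $C_1$ large, the right side is at most $V(t)/2$. Starting from $t=0$, these steps sum to at most $Cv(S)^{1/d}$. One more step of length $C$ and \eqref{eq:cacc} give a).

Call a box $z$ \emph{inner} if the set $z^D$ of boxes within distance $D$ of it lies in $G\setminus\Sigma$. Let $x$ lie in an inner box $z$, with $f(x)>0$. Then $\D u\le\D f+C$ on the edges from $x$, so $\sum_{y\sim x}\Psi(f(y)-f(x)+C)\ge0$. It follows that $f(x)\le C+C(\lambda^{-1}\sum_{y\sim x}f(y)^p)^{1/p}$. Since adjacent boxes are completely joined, we obtain
\[
f(x)\le C\big(1+\med(f;z)+\E(f;z^D)^{1/p}\big).
\]
Hence $\med(f;z)>ch$ for all but $CE/h$ of the inner boxes met by $\{f>h\}$. Let $F$ consist of these exceptions and of the boxes within distance $D$ of $\Sigma$. By a) we have $P(f)\le CE$, so there is $t\in(0,ch)$ with $P(\ca_{\{f>t\}})\le CE/h$. For $Z=Z(\{f>t\})$ and $\Delta=\Delta(\{f>t\})$ we get
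\[
|Z|\le CE,\qquad|F|+|\Delta|\le C(L+E/h).
\]
Each box met by $\{f>h\}$ lies in $F\cup Z$ or within distance $D$ of a hole. Every point of a component as in b) is therefore within $Ck_0$ of $F\cup Z$, which proves b).

For c), follow a path in $\{f>h\}$. Whenever it passes through a maximal set $\widehat Z_i$, with $Z_i$ a component of $Z$, replace that passage by $\partial^+Z_i$. This animal consists of boxes of $\Delta$ and of holes. In this way we obtain a linked union of holes and boxes of $F\cup\Delta$ whose convex hull comes within distance $C$ of every point of the path. Lemma \ref{lem:holes} gives c).

For the last assertion, note that $\Sigma$ entered only through $\tau$ and through the boxes near $S$.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $0<\theta\le\frac12$ and $\rho\ge C_\theta k_0^{2d}$. Suppose that $B_{4\rho}$ is clean and that $u$ is a local minimizer in it. Let $M>0$ bound the oscillation of $u$ on $\eta^G\cap B_{4\rho}$. Then, for $x_0\in\eta^G\cap B_\rho$, the points of $B_{4\rho}$ in the cluster of $x_0$ where $u>u(x_0)-\theta M$ have volume at least $c(\theta\rho)^d$. Moreover
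\begin{equation}\label{eq:osc}
\osc_{\eta^G\cap B_\rho}u\le2\theta M+C_\theta\,\rho^{1-d}P(u;B_{8d\rho}).
\end{equation}
The balls may have any common center.
\end{lemma}

\begin{proof}
Normalize $M=\rho$ and take $\phi=u(x_0)-\theta\rho+(|x|-2\rho)_+$. The component $S$ of $\{u>\phi\}$ containing $x_0$ lies in $B_{7\rho/2}$. Suppose that $v(S)\le c(\theta\rho)^d$. In Lemma \ref{lem:DG}, with $K=\infty$, we then have $\psi+t_0\le u(x_0)-\theta\rho/2$ on $B_{2\rho}$. The cluster of $x_0$ leaves $B_{4\rho}$, because $G$ is connected and $\Sigma$ is far away. By the maximum principle, $\{f>\theta\rho/4\}$ has a component of diameter at least $\rho/2$. This contradicts c). Applying the result to $u$ and $-u$, and then using Lemma \ref{lem:poin}, we get \eqref{eq:osc}.
\end{proof}

The next estimate shows that the wires of the Introduction are the most efficient defects.

\begin{lemma}[Flux through typical levels]\label{lem:flux}
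Let $h\ge1$, $m:=1+L/h$ and $J:=\Xi(m)+k_0^{2d}$. Suppose that $v(S)\le ch^d$ and $J\le ch^{d-1}$, with $c$ small. Then $K$ can be chosen so that $\psi\le\phi+h$, and so that every interval $I\subset(h,\infty)$ of length $h$ contains a Borel set $I'$ with
\[
|I'|\ge h/2,\qquad\Phi(I')\le ChJ .
\]
\end{lemma}

\begin{proof}
Take $K=C_1m/\log(e+m)$ with $C_1$ large, so that $C\tau\le h$. By the weak type inequality for the maximal function of $\nu$, the set
\[
I':=\{t\in I:\ \nu((t-\sigma,t+\sigma))\le Cm\sigma\text{ for all }0<\sigma\le h\}
\]
has measure at least $h/2$. Fix $t\in I'$ and let $V(\sigma)=v((t-\sigma,t+\sigma))$. Since $mK/\log K\le CJ$, estimate \eqref{eq:slab} gives
\[
V(\sigma/3)\le C\big(\sigma^{-1}V(\sigma)+J+m\sigma\big)^{\frac d{d-1}}+CJ\qquad\text{for }C\le\sigma\le h .
\]
We also have $m\le CJ^{(d-2)/(d-1)}$. Choose $c_0$ small, and then $\sigma_*=C_2J^{1/(d-1)}$ with $C_2$ large. For $\sigma_*\le\sigma\le h$, the bound $V(\sigma)\le c_0\sigma^d$ then implies $V(\sigma/3)\le c_0(\sigma/3)^d$. By assumption this bound holds at $\sigma=h$, and $h\ge2\sigma_*$. Hence $V(2\sigma_*)\le C\sigma_*^d$, and \eqref{eq:cacc} yields
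\[
\Phi((t-\sigma_*,t+\sigma_*))\le C\sigma_*^d+CJ\sigma_*\le CJ\sigma_* .
\]
At most $Ch/\sigma_*$ of these intervals are needed to cover $I'$.
\end{proof}

\section{Approximation by $p$-harmonic functions}\label{sec:approx}

In this section $r\ge C$, and
\[
\kappa:=\tfrac14\min\{1,d-p\},\qquad L_r:=r^{\frac{d+1}2-\kappa},\qquad K_r:=r^{\frac{d-1}2},\qquad k:=\lfloor r^b\rfloor .
\]
The exponent $b(d,p)>0$ is small. In expressions such as $k^C$ the exponent does not depend on $b$, so these are arbitrarily small powers of $r$. Since $d\ge3$, we have $L_r\le r^{d-1-\kappa}$. For $L=L_r$ and $K=K_r$ it follows that
\begin{equation}\label{eq:small}
\tau\le Cr^{1-\kappa},\qquad E\le Cr^{d-\kappa}.
\end{equation}

Let $\Et$ be defined like $\E$, but with the terms starting at $x$ multiplied by
\[
\omega(x):=\min\{1,k\lambda/\deg x\}^2,\qquad\deg x:=|\{y\in\eta:|y-x|\le2\sqrt d\}| .
\]
Summing over the points of one box, we have $\sum\omega(x)\le k\lambda$ and $\sum\omega(x)\deg x\le k^2\lambda^2$. So if $|\D f|\le M$, each box contributes at most $k^2M^p$ to $\Et$, and adding a point changes $\Et$ by at most $CkM^p/\lambda$. Let $\mathcal L_M$ be the set of continuous functions on $\R^d$ with $|f(x)-f(y)|\le M(1+|x-y|)$.

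\begin{lemma}\label{lem:cell}
There is a deterministic $\bar a=\bar a(r,\lambda)\in[c,C]$ such that the following hold with probability at least $1-e^{-\lambda r^{d-1}}$.
\begin{itemize}
\item[a)] For each $f\in\mathcal L_{k^4}$ there is a $k^4$-Lipschitz $w$ with $|w-f|\le r/k$ in $B_r$ and
\[
\bar a\int_{B_\rho}|\nabla w|^p\le\Et(f;B_{\rho+r/k})+Cr^d/k\qquad\text{for all }\rho\le r/2 .
\]
\item[b)] For each $w\in C^2(B_r)$ with $|\nabla w|\le k^2$ and $|\nabla^2w|\le k^3/r$ there is $f$ on $B_{3r/4}$, with oscillation at most $k^C$ on unit balls, such that $|f-w|\le r/k$ and
\[
\Et(f;B_\rho)\le\bar a\int_{B_{\rho+r/k}}|\nabla w|^p+Cr^d/k\qquad\text{for all }\rho\le r/2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $q(d,p)$ be large. Put $\ell_1=rk^{-2q}$, $\ell_2=rk^{-4q}$, $\ell_3=rk^{-5q}$ and $B=B_{\ell_2}$. Define
\[
e_{M,t}(w;z):=|B|^{-1}\inf\{\Et(f;z+B):\ f\in\mathcal L_M,\ |f-w|\le t\text{ on }z+2B\}.
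\]
This quantity is convex in $w$, and does not change when a constant is added to $w$. Set
\[
\bar a:=\inf_{1/k\le|\xi|\le k^4}|\xi|^{-p}\,\mathbb E\,e_{k^4,2\ell_3}(\xi\cdot x;0).
\]
Testing with an affine function gives $\bar a\le C$. With probability at least $\frac12$ the empty set is exceptional at scale $r$. In that case $\omega=1$ on $B$, and Lemma \ref{lem:poin} shows that every competitor has energy at least $c|\xi|^p|B|$. So $\bar a\ge c$. By homogeneity and rotation invariance,
\begin{equation}\label{eq:cellup}
\mathbb E\,e_{k^7,2k^3\ell_3}(\xi\cdot x;z)\le\bar a|\xi|^p\qquad\text{for }|\xi|\le k^2 .
\end{equation}

Take an $(\ell_3/2)$-net, modulo constants, of the $k^4$-Lipschitz functions on $B_{2r}$. Take also an $(\ell_3/\ell_2)$-net of $\{|\xi|\le k^2\}$. Both have at most $\exp(k^C)$ elements. Consider $e_{k^4,\ell_3}(w;z)$ and the variables in \eqref{eq:cellup}, for $w,\xi$ in the nets and $z\in\Z^d\cap B_r$. By \eqref{eq:wu}, they are all within $1/k$ of their means, except with probability at most $Cr^d\exp(k^C-\lambda r^dk^{-C})\le e^{-\lambda r^{d-1}}$. We assume this from now on.

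\smallskip\noindent\textbf{Proof of a).} The function $f$ is within $k^4$ of a $k^4$-Lipschitz function. Up to a constant, it is thus within $\ell_3$ of an element $w_0$ of the net. Let $w(y)$ be the mean of $w_0$ on $B_{\ell_1}(y)$. Then $|w-f|\le r/k$ and $|\nabla^2w|\le Ck^4/\ell_1$. Fix $y\in B_\rho$, and let $\operatorname{av}$ denote the average over $z\in\Z^d\cap B_{\ell_1}(y)$. On $2B$, the function $\operatorname{av}w_0(\cdot+z)$ is within $Ck^4(1+\ell_2^2/\ell_1)\le\ell_3$ of an affine function with slope $\nabla w(y)$. Stationarity and convexity give
\begin{align*}
|B|^{-1}\operatorname{av}\Et(f;z+B)&\ge\operatorname{av}\mathbb E\,e_{k^4,\ell_3}(w_0(\cdot+z);0)-1/k\\
&\ge\mathbb E\,e_{k^4,\ell_3}(\operatorname{av}w_0(\cdot+z);0)-1/k\ \ge\ \bar a|\nabla w(y)|^p-C/k,
\end{align*}
where $w_0$ is held fixed in the expectations. The integral of the left side over $y\in B_\rho$ is at most $(1+C/\ell_2)\Et(f;B_{\rho+2\ell_1})$. Since $\Et(f;B_r)\le k^Cr^d$, this proves a).

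\smallskip\noindent\textbf{Proof of b).} By \eqref{eq:cellup}, for each $z\in\Z^d\cap B_{4r/5}$ there is $f_z\in\mathcal L_{k^7}$ with
\[
|f_z-w|\le Ck^3\ell_3\text{ on }z+2B,\qquad\Et(f_z;z+B)\le(\bar a|\nabla w(z)|^p+C/k)|B| .
\]
Let $f(x)$ be the average of $f_z(x)$ over $z\in\Z^d\cap(x+B)$. If $|x-y|\le C$, the index sets for $x$ and $y$ differ in a fraction $C/\ell_2$ of their elements. So $f(y)-f(x)$ is within $Ck^3\ell_3/\ell_2=Ck^{3-q}$ of the average of $f_z(y)-f_z(x)$ over the first set. We conclude by Jensen's inequality, summing over the edges and taking $q$ large.
\end{proof}

\begin{definition}
The scale $r$ is \emph{regular} if there is an exceptional set of cost at most $L_r$, the conclusions of Lemma \ref{lem:cell} hold, and every finite cluster meeting $B_r$ has diameter at most $r^d$. Regularity at $z\in\Z^d$ is defined by translation.
\end{definition}

Suppose that a finite cluster violates the last condition, and let $Y$ consist of the boxes within distance $D$ of those it meets. Then $\partial^+Y$ is an animal of $n\ge cr^d$ boxes, within distance $Cn$ of the origin. Each of its boxes is within distance $D+1$ of an empty box. For given $n$ this has probability at most $C^ne^{-c\lambda n}$. With Lemmas \ref{lem:exc} and \ref{lem:cell} we obtain
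\begin{equation}\label{eq:reg}
\mathbb P(r\text{ is not regular})\le3e^{-c\lambda L_r}.
\end{equation}
At a regular scale, Lemma \ref{lem:iso} applies to the union of the finite clusters meeting $B_r$, for which $P=0$. It gives
\begin{equation}\label{eq:dense}
v(B_r\setminus\CC)\le Cr^{d-\kappa}.
\end{equation}

\begin{proposition}\label{prop:approx}
There is $\alpha(d,p)\in(0,\kappa/2)$ with the following property. Let $r$ be regular, let $u$ be a local minimizer in $B_r$, and let $U$ be its truncation at $\pm r$. Suppose that $\E(u-U;B_r)\le r^{d-\kappa/2}$, and that $\{u\ne U\}\cap B_r$ meets at most $r^{d-\kappa/2}$ boxes. Then there is a $p$-harmonic function $\bar u$ in $B_{r/4}$, with $|\bar u|\le r$, such that $|u-\bar u|\le r^{1-\alpha}$ on $\CC\cap B_{r/4}$ outside at most $r^{d-\alpha}$ boxes.
\end{proposition}

\begin{proof}
\textbf{Step 1: energy bounds.} Let $\zeta$ be a cutoff between $B_{2r/3}$ and $B_{3r/4}$, flattened with $K=K_r$. By \eqref{eq:mu} and \eqref{eq:small}, $r^p\E(\zeta)\le Cr^d$. Test \eqref{eq:EL} with $\zeta^pU$. If $\bar\zeta$ is the larger value of $\zeta$ on an edge, we get
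\[
\sum\bar\zeta^p|\D u|^p\le C\sum\bar\zeta^{p-1}|\D u|^{p-1}\big(|\D(u-U)|+r|\D\zeta|\big).
\]
Hence $\E(U;B_{r/2})\le Cr^d$. Put $\delta=k^{-1/2}$ and write $B^j=B_{\rho+j\delta r}$. We can choose $\rho\in(r/3,2r/5)$ with
\begin{equation}\label{eq:layer}
\E(U;B^5\setminus B^0)\le C\delta r^d .
\end{equation}
If $U'=U$ outside $B^1$, we compare $u$ with $u+U'-U$. Minkowski's inequality gives
\begin{equation}\label{eq:almost}
\E(U;B^5)\le\E(U';B^5)+Cr^{d-\kappa/(2p)} .
\end{equation}

\smallskip\noindent\textbf{Step 2: Lipschitz truncation.} Group the boxes into cubes of side $k$. On each cube $\square\subset B^5$ let $g=(k^{-d}\E(U;\square))^{1/p}$, and let $g=0$ elsewhere. Let $g_0$ equal $r$ within distance $k^2$ of $\Sigma$, and $0$ elsewhere. Then $\int g^p\le Cr^d$ and $\int g_0\le k^Cr^{d-\kappa}$.

Let $\mathcal M$ be the maximal operator. For $t\in[k,k^2]$, let $X_t$ be the set of $x\in B^4$ such that $\mathcal Mg(x)\le t$, $\mathcal Mg_0(x)\le1$, and $x$ has distance at least $k^3$ from $\Sigma$ and from $\{u\ne U\}$. Then
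\begin{equation}\label{eq:Xt}
|B^4\setminus X_t|\le|\{\mathcal Mg>t\}|+k^Cr^{d-\kappa/2}\le Cr^dk^{-p}.
\end{equation}

Let $W$ be the multilinear interpolation of the values $\med(U;B_k(y))$, $y\in k\Z^d$. By \eqref{eq:med}, for $x\in B^4$,
\[
|\nabla W(x)|\le Ck^{-d}\int_{B_{Ck}(x)}g+Cg_0(x).
\]
The pointwise maximal inequality for Sobolev functions shows that $W$ is $Ct$-Lipschitz on $X_t$. Extend $W|_{X_t}$ to a $Ct$-Lipschitz function $\phi$ with $|\phi|\le r$.

For $x\in X_t$, iterate \eqref{eq:osc} around $x$ over the radii $10d\,k\,4^i\le k^2$, with $2\theta=4^{-1/b}$. The last term of \eqref{eq:osc} is at most $Ct$ times the radius. The initial oscillation, at most $2r$, is multiplied by $Ck^{-1/b}\le C/r$. So $U$ oscillates by at most $Ctk$ on $\eta^G\cap B_{10dk}(x)$. The medians defining $W(x)$ lie between the extreme values of $U$ on this set, and therefore $|U-\phi|\le Ctk$ there.

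Now flatten with $K=\infty$. This gives $\phi'$, and a cutoff $\chi$ that equals $1$ within distance $2dk$ of $X_t$ and $0$ beyond distance $3dk$. Define
\[
\tilde u:=\phi'+\chi(U-\phi')\text{ on }\eta^G,\qquad\tilde u:=\phi'\text{ on the other clusters}.
\]
Since $|\tilde u-\phi|\le Ctk$, the function $\tilde u$ extends to an element of $\mathcal L_{k^4}$.

A cube that meets $X_t$ has $g\le t$, and on it $\tilde u$ has no more energy than $U$. Any other cube within distance $4dk$ of $X_t$ has $g\le Ct$. On such a cube $|\D\tilde u|\le|\D U|+Ct$, and the last term occurs only on $\infty$-edges. On the remaining cubes $\tilde u=\phi'$. The boxes near $\Sigma$ contribute at most $k^CL_r$ to $\Et$. Altogether,
\begin{equation}\label{eq:trunc}
\Et(\tilde u;B^3)\le\E(U;B^5)-\int_{\{g>t\}}g^p+C_1t^p|\{\mathcal Mg>t\}|+Cr^d/k .
\end{equation}

We choose $t$ by an argument in the spirit of Gehring's lemma. If the two middle terms have a non-positive sum for some $t\in[k,k^2]$, we take that $t$. Otherwise put $F(t)=\int_t^\infty\sigma^{p-1}|\{\mathcal Mg>\sigma\}|\,d\sigma\le Cr^d$. From $|\{\mathcal Mg>\sigma\}|\le C\sigma^{-1}\int_{\{g>\sigma/2\}}g$ we obtain, for all $t\in[k,k^2]$,
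\[
F(2t)\le C\int_{\{g>t\}}g^p\le Ct^p|\{\mathcal Mg>t\}|\le C\big(F(t/2)-F(2t)\big).
\]
Iterating gives $F(k^2/2)\le Ck^{-c}r^d$, and we take $t=k^2$. In both cases
\[
\Et(\tilde u;B^3)\le\E(U;B^5)+Ck^{-c}r^d .
\]

\smallskip\noindent\textbf{Step 3: comparison.} Apply Lemma \ref{lem:cell} a) to $\tilde u$ and truncate at $\pm r$. We get $w$ with $|w-\tilde u|\le r/k$ on $\eta\cap B_r$ and
\begin{equation}\label{eq:low}
\bar a\int_{B^2}|\nabla w|^p\le\E(U;B^5)+Ck^{-c}r^d .
\end{equation}
Let $\bar u$ be the $p$-harmonic replacement of $w$ in $B^0$, and let $w'$ be the mollification of $\bar u$ at scale $r/k$. Then $\int_{B^1}|w'-\bar u|^p\le C(r/k)^pr^d$. Lemma \ref{lem:cell} b), applied to $w'$, provides a function $f$.

We next remove the weights $\omega$. The values of $f$ near the boxes with $n_z>K_r$ fill at most $L_r/K_r$ intervals of length $k^C$. Compose $f$ with a continuous function that fixes $0$ and has slope $0$ on these intervals and $1$ elsewhere. The result $f'$ satisfies $|f'-f|\le r/k$. Points with $\omega<1$ lie in boxes within distance $D$ of $\Sigma$, and at most $C\lambda^2K_rL_r$ of their edges have $\D f'\ne0$. Thus
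\[
\E(f';B^1)\le\bar a\int_{B^2}|\nabla\bar u|^p+Cr^d/k .
\]

Let $\zeta$ be a cutoff between $B^{1/3}$ and $B^{2/3}$, flattened with $K=K_r$. Put $U'=U+\zeta(f'-U)$ on $\eta^G$, and $U'=U$ elsewhere. Where $\zeta$ varies we have $\bar u=w$, so that on $\eta^G$
\[
|f'-U|\le Cr/k+|w'-\bar u|+Cr\ca_{\{\tilde u\ne U\}} .
\]
There $w'-\bar u$ is $k^C$-Lipschitz. By \eqref{eq:mu}, \eqref{eq:small} and \eqref{eq:Xt}, it follows that
\[
\lambda^{-2}\sum_{\eta^G}|f'-U|^p|\D\zeta|^p\le C(\delta k)^{-p}r^d=C\delta^pr^d .
\]
Convexity, Minkowski's inequality and \eqref{eq:layer} give $\E(U';B^5)\le\E(f';B^1)+C\delta r^d$. Combining this with \eqref{eq:almost} and \eqref{eq:low}, we find
\[
\int_{B^0}\big(|\nabla w|^p-|\nabla\bar u|^p\big)\le Ck^{-c}r^d .
\]
The left side is at least $c\int(|\nabla w|+|\nabla\bar u|)^{p-2}|\nabla(w-\bar u)|^2$. The inequalities of H\"older and Poincar\'e then yield $\int_{B^0}|w-\bar u|^p\le Ck^{-c}r^{d+p}$. By \eqref{eq:C1a}, $w-\bar u$ is $k^C$-Lipschitz near $B_{r/4}$. The claim follows from Chebyshev's inequality and \eqref{eq:Xt}.
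\end{proof}

A long defect can carry large values into $B_r$ from far away. To iterate the proposition we therefore keep track of barriers defined on the whole space. Let $u$ be a local minimizer in $B_{3R}$. From now on $R$ and the scales $r\le R$ are powers of $32$.

\begin{definition}
The function $u$ is \emph{trapped at scale $r$} if there are $c_r\in\R$ and $100$-Lipschitz functions $\phi^\pm$, equal to $c_r\pm r/2$ on $B_{3r}$, with the following property. The union $S^\pm$ of the components of $\CC\cap\{\pm u>\pm\phi^\pm\}$ that meet $B_{2r}$ lies in $B_{3R}$ and meets at most $r^{d-\alpha/2}$ boxes.
\end{definition}

Suppose that $u$ is trapped at a regular scale $r$. Then $S^\pm\subset B_{Cr^d}$ lies well inside the window. Apply Lemma \ref{lem:DG} to $\pm u/100$, with $K=K_r$. The barriers move by $o(r)$ and remain constant on $B_{2r}$. By the maximum principle, a point of $\CC\cap B_r$ with $|u-c_r|>r$ belongs to a component as in part b). So parts a) and b), together with \eqref{eq:small}, show that Proposition \ref{prop:approx} applies to $(u-c_r)\ca_\CC$. We obtain a $p$-harmonic function $\bar u_r$ in $B_{r/4}$ with
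\begin{equation}\label{eq:ur}
|\bar u_r-c_r|\le r,\qquad|u-\bar u_r|\le r^{1-\alpha}\ \text{ on $\CC\cap B_{r/4}$, outside $r^{d-\alpha}$ boxes}.
\end{equation}

\begin{proposition}\label{prop:iter}
Let $r_0\ge C$, and let all scales in $[r_0,R]$ be regular. Suppose that $u$ is trapped at scale $R$ and that $|\nabla\bar u_R|\le\frac1{200}$ on $B_{R/8}$. Then $u$ is trapped at every scale $r\in[r_0,R]$, and $|\nabla\bar u_r-\nabla\bar u_R|\le Cr^{-c}\le\frac1{200}$ on $B_{r/8}$.
\end{proposition}

\begin{proof}
Assume the claim down to $r$, and let $r'=r/32$ and $c_{r'}=\bar u_r(0)$. Define the new upper barrier as $\phi^++r$ outside $B_{r/8}$, and as
\begin{equation}\label{eq:barrier}
\min\big\{\phi^++r,\ c_{r'}+r'/2+100(|x|-3r')_+\big\}\quad\text{in }B_{r/8}.
\end{equation}
The minimum equals its first entry on $\partial B_{r/8}$ and its second entry on $B_{3r'}$. The second entry exceeds $\bar u_r+r^{1-\alpha}$ in $B_{r/8}$. Hence a component above the new barrier that meets $B_{2r'}$ consists of points of $S^+$ and of points excluded in \eqref{eq:ur}. By Lemma \ref{lem:DG} b), the long components of $S^+\cap\{u>\phi^++r\}$ meet at most $r^{d-\kappa/2}$ boxes. Those involved here meet $B_r$, so they are long by the maximum principle. In total at most $2r^{d-\alpha}\le(r')^{d-\alpha/2}$ boxes are met. The lower barrier is built in the same way, so $u$ is trapped at scale $r'$.

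By \eqref{eq:dense}, every ball of radius $r^{1-\alpha/(2d)}$ in $B_{r'/5}$ contains a point of $\CC$ at which \eqref{eq:ur} holds for both $r$ and $r'$. By \eqref{eq:C1a}, $|\bar u_r-\bar u_{r'}|\le Cr^{1-\alpha/(2d)}$ on $B_{r'/6}$. Interpolating with \eqref{eq:C1a} gives $|\nabla\bar u_r-\nabla\bar u_{r'}|\le Cr^{-c}$ on $B_{r'/8}$. The constants do not depend on the step, so these errors form a geometric series.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $L=C\Lambda$ with $C$ large, and define $r_0$ by $L_{r_0}=L$. Since $p<d$, we have $\frac{d+1}2-\kappa>\frac{p+1}2$. So \eqref{eq:algebra} gives
\begin{equation}\label{eq:r0}
r_0\le C\Theta^{1-c}.
\end{equation}
The dilated set $A$ contains $O(e^N)$ boxes, and $\lambda\Lambda\ge N$. By Lemma \ref{lem:exc} and \eqref{eq:reg}, the following hold with probability $1-O(\e)$:
\begin{itemize}
\item[(E1)] at every box of $A$, every scale $r=32^i\ge r_0$ is regular and has an exceptional set of cost at most $L$;
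\item[(E2)] at the origin and at scale $1/\e$, the empty set is exceptional.
\end{itemize}
Note that $\Lambda^Cs_\e\to0$ for every $C$, since $\Lambda\ge2$ forces $s_\e=O(\e N^{1/d})$. In (E2) we have $k_0\le C\Lambda$, so balls of radius comparable to $1/s_\e$ are clean. Moreover, by (E1), the points of $A$ in the corresponding set $G$ belong to $\CC$.

The lower bounds require one more event. Let $c_1>0$ be a small constant. An \emph{open wire} and a \emph{sealed wire} have, respectively, the parameters
\[
\ell=\lfloor c_1\Theta\rfloor,\quad g=1+\ell^{p-1}/\lambda^2\qquad\text{and}\qquad\ell=\lfloor c_1\Lambda\rfloor,\quad g=1 .
\]
Wires are considered only when $\ell$ exceeds a large constant.

\begin{definition}
A \emph{wire} at the origin in direction $e_1$ is the following configuration.
\begin{itemize}
\item[a)] If $d=3$ and $g\ge C$, the \emph{core} $T$ is the set of boxes centered in $[0,\ell]\times[-\sqrt g,\sqrt g]^2$, and it is called thick. Otherwise it is thin: it consists of the boxes $0,e_1,\dots,\ell e_1$, each holding exactly $\lceil\lambda\sqrt g\rceil$ points.
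\item[b)] The other boxes within distance $2D$ of $T$ form the \emph{sheath}. Those on the axis $\Z e_1$ hold one point each, and the others are empty. In a sealed wire, the axis boxes of the sheath beyond $\ell e_1$ are empty too.
\item[c)] The boxes within distance $\ell^{1/(2d)}$ of $0$ or $\ell e_1$ whose content is not prescribed above are good. They form the \emph{terminals}.
\item[d)] The bad boxes prescribed in a) and b) form an exceptional set at scale $\ell$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:wire}
If $c_1$ is small, the following holds with probability $1-O(\e)$. Every ball in $Q$ of radius $\e^{1/2}$ (before dilation) contains a wire of each kind under consideration, in each coordinate direction.
\end{lemma}

\begin{proof}
Conditions a)--c) have probability at least $\exp(-C\lambda\ell\sqrt g)$ if $d=3$, and at least $\exp(-C\lambda\ell\sqrt g\log(eg))$ if $d\ge4$. For open wires, $g\le C\Xi(\Lambda/\Theta)$ by \eqref{eq:algebra}. So in all cases the exponent is at most $Cc_1\lambda\Lambda\le2Cc_1N$ in absolute value. Given a)--c), condition d) has probability at least $\frac12$, by independence and Lemma \ref{lem:exc} with $L=0$. For small $c_1$ a wire thus has probability at least $\e^{1/2}$. It depends only on its window, whose diameter before dilation is $O(\e N^C)$. A cube of side $c\e^{1/2}$ contains at least $1/\e$ disjoint windows, because $d\ge3$. We conclude by a union bound over a grid of such cubes.
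\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the Borel--Cantelli lemma we may assume that (E1), (E2) and the conclusion of Lemma \ref{lem:wire} hold for all large $n$. For a small fixed $\vartheta>0$, let $R$ be a power of $32$ in $[\vartheta/s_\e,32\vartheta/s_\e]$. We write $u$ for a suitable multiple of $u_n$.

\smallskip\noindent\textbf{Step 1: compactness.} Normalize so that $|u|\le R$, and move the origin to a box with $B_R\subset A$. Proposition \ref{prop:approx} applies with $U=u$ and gives $\bar u$. Suppose that $u(x_0)>\bar u(x_0)+\delta R$ at some $x_0\in\CC\cap B_{R/8}$, where $\delta>0$ is fixed. Use Lemma \ref{lem:osc} and (E2), with $\rho=c\delta R$, $M=2R$ and $\theta=\delta/4$. It shows that $u>\bar u+\delta R/4$ on a subset of $\CC\cap B_{R/4}$ of volume at least $c\delta^{2d}R^d$. This is impossible for large $n$. Hence $u-\bar u=o(R)$ uniformly on $\CC\cap B_{R/8}$. Now \eqref{eq:C1a}, \eqref{eq:dense} and a diagonal argument give a subsequence converging to a $p$-harmonic function.

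Fix any convergent subsequence and any $M>\|\nabla u_\infty\|_{L^\infty(Q)}$. From now on $u=2\sqrt d\,u_n/(300Ms_\e)$, so that the limit has slope less than $\frac1{300}$ near $Q$. Let $\vartheta$ be small and $n$ large. Then, at every box meeting $Q$, the function $u$ is trapped at scale $R$, with constant barriers and $S^\pm=\emptyset$. By \eqref{eq:ur} and \eqref{eq:C1a}, $\nabla\bar u_R$ differs from $\nabla u_\infty/(300M)$, taken at the corresponding point, by $o(1)$ on $B_{R/8}$. So Proposition \ref{prop:iter} applies at all these boxes.

\smallskip\noindent\textbf{Step 2: upper bound in \eqref{eq:main2}.} Let $CL\le r\le R$. Apply Lemma \ref{lem:DG} to $u/100$ and $S^+$ with $K=2$, so that $E\le Cr^{3/2}$. Suppose that $u(x)>c_r+2r$ at some $x\in\CC\cap B_r$. By the maximum principle, $\{f>r/100\}$ has a component of diameter at least $r/2$. Part c) gives $r\le C(L+k_0+r^{1/2})$, a contradiction. By symmetry, $u$ oscillates by at most $4r$ on $\CC\cap B_r$. It follows that
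\[
|u(x)-u(y)|\le C(|x-y|+\Lambda)\qquad\text{for all }x,y\in\CC\cap Q,
\]
where for $|x-y|\ge R/2$ we use the uniform convergence. Letting $M\downarrow\|\nabla u_\infty\|_{L^\infty(Q)}$ proves the bound.

\smallskip\noindent\textbf{Step 3: upper bound in \eqref{eq:main1}.} Finite clusters meeting $Q$ lie in $A$ by (E1), so $u$ is constant on each of them. If $\lambda^{p+1}\ge N^{p-1}$, then $\Theta\asymp\Lambda$ and Step 2 suffices. Otherwise $\Theta^{p-1}\ge c\lambda^2$. Take a scale $r\in[C_1\Theta,32C_1\Theta]$ with $C_1$ large; then $r\ge r_0$ by \eqref{eq:r0}. By \eqref{eq:algebra}, the number $J=\Xi(1+L/r)+k_0^{2d}$ satisfies
\begin{equation}\label{eq:J}
\lambda^2J\le C\big(\Theta^{p-1}+(\log r)^{2d}\big),
\end{equation}
with $C$ independent of $C_1$. Since $p<d$, Lemma \ref{lem:flux} applies to $u/100$ and $S^+$, with $h=r$.

Suppose that an edge of $\CC$ at the central box has $u(x)-u(y)\ge1000r$. By symmetry we may assume that $u(x)\ge c_r+500r$. Then $w(x)\ge3r$, and the interval $I=(w(x)-r,w(x))$ lies above $w(y)$. This edge alone gives
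\[
\tfrac12\lambda^{-2}r^p\le\Phi(I')\le CrJ ,
\]
which contradicts \eqref{eq:J} if $C_1$ is large. Thus $|\D u|\le C\Theta$ in $Q$, and we conclude as in Step 2.

\smallskip\noindent\textbf{Step 4: setting for the lower bounds.} We may assume that $\|\nabla u_\infty\|_{L^\infty(Q)}>0$, and take $M$ equal to twice this number. After relabeling the axes, $|\partial_1u_\infty|\ge cM$ near some interior point of $Q$. For \eqref{eq:main1}, let $j$ be the maximum of $|\D u|$ in $Q$, and use open wires. For \eqref{eq:main2}, let $j$ be the maximum of $|u(x)-u(y)|/(1+|x-y|)$ on $\CC\cap Q$, and use sealed wires. Lemma \ref{lem:poin} and (E2), on a small macroscopic ball around that point, give $j\ge c$. It therefore suffices to prove that $j\ge c\ell$ whenever $\ell$ exceeds a large constant.

Move the origin to a wire near that point. Pick points $x_-$ and $x_+$ in the first axis boxes beyond the sheath, at its two ends. Take a scale $r\in[100\ell,3200\ell]$, which exceeds $r_0$ by \eqref{eq:r0}. Proposition \ref{prop:iter} gives $|\partial_1\bar u_r|\ge c$ on $B_{r/8}$. So for some $h\asymp\ell$,
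\begin{equation}\label{eq:gap}
|\bar u_r(x_+)-\bar u_r(x_-)|\ge3000h .
\end{equation}

Let $\rho_0$ be a large constant. Beyond each end of the wire, take a chain of balls centered on the axis. Their radii $\rho_i$ grow geometrically from $\rho_0$ to $c\ell$, and their centers are at distance $20d\rho_i$ from that end. If the ratio of the radii is close to one, any two consecutive balls lie in a ball of radius $2\rho_i$ that is clean for the exceptional set of the wire. Indeed, the balls of radius less than $Ck_0^{2d}$ lie deep inside a terminal, and the terminals lie in $G$ because they are attached to the sheath. Summing \eqref{eq:med} and using $p<d$, we get for every function $f$
\begin{equation}\label{eq:chain}
|\med(f;\text{first ball})-\med(f;\text{last ball})|\le C\rho_0^{1-d/p}\,\E(f)^{1/p}.
\end{equation}
The function $\ca_\CC$ has zero energy, and its median on the last ball is $1$ by \eqref{eq:dense}. Hence $x_\pm\in\CC$.

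\smallskip\noindent\textbf{Step 5: the values at the ends.} We claim that either $j\ge c\ell$, or $|u-\bar u_r|\le1000h$ at both $x_\pm$. Suppose for instance that $u(x_+)>\bar u_r(x_+)+1000h$. Define $\phi$ as in \eqref{eq:barrier}, with the second entry replaced by $\bar u_r(x_+)+h+100|x-x_+|$. As there, the component $S$ of $\{u>\phi\}$ containing $x_+$ meets at most $2r^{d-\alpha}$ boxes. For both kinds of wire, \eqref{eq:algebra} gives $\Xi(1+L/h)+k_0^{2d}\le C\ell^{p-1}$.

Apply Lemma \ref{lem:flux} to $u/100$ at scale $r$, with $I=(h,2h)$. The function $f=T_{I'}(w)$ satisfies $\E(f)\le\Phi(I')\le C\ell^p$. Its median on the last ball is $0$, because $S$ is small. If $C\rho_0(j+1)\le h$, then the first ball lies in $S$ and $w\ge2h$ on it, so that $f\ge h/2$ there. Then \eqref{eq:chain} gives $h\le C\rho_0^{1-d/p}\ell$, which is false for $\rho_0$ large. Hence $j\ge c\ell$, and the claim is proved.

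By \eqref{eq:gap}, it remains to show that $X:=|u(x_+)-u(x_-)|$ is at most $Cj$.

\smallskip\noindent\textbf{Step 6: the drop along the wire.} Let $V$ be the set of points in the boxes within distance $D$ of the core. An edge leaving $V$ joins two axis points of the sheath, so there are at most $C$ such edges.

In a sealed wire these edges are all within distance $C$ of $x_-$. The maximum principle gives $|u-u(x_-)|\le Cj$ on $V$. Since $V\subset\CC$ comes within distance $C$ of $x_+$, we get $X\le Cj$.

For an open wire, multiply \eqref{eq:EL} by $u(x)-u(x_-)$ and sum over $V$. This gives
\begin{equation}\label{eq:wireup}
\lambda^2\E(u;T)\le Cj^{p-1}(X+j).
\end{equation}
We claim that, in the other direction,
\begin{equation}\label{eq:wirelow}
X\le Cj+C\big(1+\ell^{1-1/p}g^{-1/p}\big)\E(u;T)^{1/p}.
\end{equation}
For a thin core, the means $m_i$ of $u$ on its boxes satisfy $g\sum|m_{i+1}-m_i|^p\le\E(u;T)$, and \eqref{eq:wirelow} follows from H\"older's inequality.

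For a thick core we have $d=3$ and $\sqrt g\le\ell$. Also $\rho:=c\sqrt g\ge Ck_0^{2d}$ at scale $\ell$. Indeed, either $k_0=1$, or $\lambda\le C_0\log\ell$ and $g$ is at least a positive power of $\ell$. Join the two ends by a chain of clean balls inside $T$. Their radii grow geometrically from $C$ to $\rho$, stay equal to $\rho$ for at most $C\ell/\rho$ balls, and decrease again to $C$. The first and last medians are within $Cj$ of $u(x_-)$ and $u(x_+)$. By \eqref{eq:med}, the two end portions contribute $C\E(u;T)^{1/p}$. By bounded overlap and H\"older's inequality, the middle portion contributes $C\rho^{1-3/p}(\ell/\rho)^{1-1/p}\E(u;T)^{1/p}$. This proves \eqref{eq:wirelow}.

By the choice of $g$, the bracket in \eqref{eq:wirelow} is at most $2\lambda^{2/p}$. With \eqref{eq:wireup} we obtain $X\le Cj+C(j^{p-1}(X+j))^{1/p}$, and hence $X\le Cj$.
\end{proof}

\begin{remark}
Limits that are not constant on $Q$ do occur. Let $A$ be the interior of $(1+\delta)Q$. Outside $A$, prescribe the flattening, given by (E2), of a bounded Lipschitz function equal to $x_1$ on $2Q$. The corresponding minimizers can be chosen uniformly bounded, and their energy on $2Q$ is bounded independently of $\delta$. If their limit were constant on $Q$, Lemma \ref{lem:poin}, applied on balls of radius $C\delta$ along $\partial Q$, would force an energy of order at least $\delta^{1-p}$. This is impossible for small $\delta$.
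\end{remark}

\begin{thebibliography}{99}

\bibitem{AF} E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86 (1984).

\bibitem{AD} S. Armstrong and P. Dario. Elliptic regularity and quantitative homogenization on percolation clusters. \emph{Comm. Pure Appl. Math.} 71 (2018).

\bibitem{AS} S. Armstrong and C. Smart. Quantitative stochastic homogenization of convex integral functionals. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49 (2016).

\bibitem{AV} S. Armstrong and R. Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900.

\bibitem{AL} M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40 (1987).

\bibitem{Ba} M. T. Barlow. Random walks on supercritical percolation clusters. \emph{Ann. Probab.} 32 (2004).

\bibitem{BC} A. Braides and M. Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson point clouds. arXiv:2203.16877.

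\bibitem{CGL} J. Calder, N. Garc\'ia Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.} 54 (2022).

\bibitem{C} M. Caroccia. A compactness theorem for functions on Poisson point clouds. arXiv:2205.05465.

\bibitem{Da} P. Dario. Optimal corrector estimates on percolation clusters. arXiv:1805.00902.

\bibitem{DB} E. DiBenedetto. $C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations. \emph{Nonlinear Anal.} 7 (1983).

\bibitem{DBL} P. M. Duxbury, P. D. Beale and P. L. Leath. Size effects of electrical breakdown in quenched random media. \emph{Phys. Rev. Lett.} 57 (1986).

\bibitem{LD} Y. S. Li and P. M. Duxbury. Size and location of the largest current in a random resistor network. \emph{Phys. Rev. B} 36 (1987).

\bibitem{MR} P. Mathieu and E. Remy. Isoperimetry and heat kernel decay on percolation clusters. \emph{Ann. Probab.} 32 (2004).

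\bibitem{R} S. Redner. Fractal and multifractal scaling of electrical conduction in random resistor networks. arXiv:0710.1105.

\bibitem{W} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118 (2000).

\end{thebibliography}

\end{document}
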